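# THE FACTOR OF TWO IN RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For finite sums of $n$ convex $L$-smooth functions, the worst-case error of averaged constant-step random reshuffling is known up to universal constants. At that resolution it never exceeds the error of with-replacement SGD. We show that the comparison fails once the constants are restored. Let $\eta$ be the step, $K$ the number of epochs, $D$ the initial distance, and $\sigma^2$ the gradient variance at a minimizer. As $\alpha=\eta nL\to\infty$ and $\eta L\to0$, the worst-case error of the all-inner average is, uniformly in $K$,

$$(1+o(1))\Big[\frac{D^2}{2\eta nK}+\eta\sigma^2\Big].$$

With replacement, the second term is at most $\eta\sigma^2/2$. The lower bound holds for every sequence of permutations, in dimension $2n+1$. Tuning does not remove the gap. For fixed $L,D,\sigma>0$ and $K/n\to0$, SGD matches the tuned worst-case error of any shuffled order with half as many gradients. The hard instance is a convex function whose gradient dynamics reflect the without-replacement bridge.

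We also find the sharp small-step constants as $n\to\infty$. The floor is $\eta^2nL\sigma^2/24$ when $\alpha\to0$ and $\alpha K\to\infty$. For a start at a minimizer and $\alpha K\to0$, the error is $\eta^2nL\sigma^2[1/(24K)+\pi^2(\alpha K)^2/2048]$.

## 1 INTRODUCTION

Sampling without replacement is usually regarded as a free improvement over independent sampling. For smooth convex sums this view now has a theorem behind it. Liu (2026a) proved that, for $\eta\le1/(6L)$, the average of all inner iterates of random reshuffling has expected error at most

$$\frac{6D^2}{\eta nK}+51\,\eta\sigma^2\min\{\alpha,1\},\qquad \alpha=\eta nL. \tag{1}$$

Dewasurendra (2026) determined the worst-case error at every horizon. Its stochastic part has order $\eta\sigma^2$ for $\alpha\ge1$, and order

$$\eta^2nL\sigma^2\big[K^{-1}+\min\{(\alpha K)^2,1\}\big] \tag{2}$$

for $\alpha\le1$. Liu (2026b) gave matching orders for both reshuffling and SGD when $\alpha K\ge1$, and concluded that reshuffling dominates SGD in the worst case, up to a universal constant.

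When $\alpha$ is large, the two methods have the same order of error. This is the regime of a large data set and a moderate number of epochs. There the unspecified constant decides which method is better, so it matters how far the $51$ in (1) can be lowered. One might expect it to reach the value $1/2$ that holds for SGD.

We show that, as $\alpha\to\infty$ and $\eta L\to0$, it can be lowered to $1$ and no further. We also obtain the leading constant in each phase of (2).

| regime, with $n\to\infty$ | mechanism | worst-case stochastic error |
|---|---|---|
| $\alpha K\to0$, $D=0$ | bridge and rectification | $\eta^2nL\sigma^2\big[\frac1{24K}+\frac{\pi^2(\alpha K)^2}{2048}\big]$ |
| $\alpha\to0$, $\alpha K\to\infty$ | rectified floor | $\eta^2nL\sigma^2/24$ |
| $\alpha\to\infty$, $\eta L\to0$ | reflected bridge | $\eta\sigma^2$ |
| with replacement, $\eta L\to0$ | independent noise | at most $\eta\sigma^2/2$ |

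The extra $\eta\sigma^2/2$ comes from the feature that normally helps reshuffling. Within an epoch, the next noise vector is negatively correlated with those already used, so it tends to undo their displacement. Suppose that the objective reverses each displacement shortly after it occurs. Then the next noise vector pushes the iterate farther out.

Convex gradient dynamics can perform this reversal with almost no loss, by carrying each displacement around a semicircle. The centre of the semicircle must move during the epoch. We make it a coordinate of the problem and charge for its height.

**Contributions.** We prove that the worst-case stochastic error of averaged reshuffling is asymptotically at least twice that of with-replacement SGD when $\alpha\to\infty$ and $\eta L\to0$, and that no choice of permutations avoids this. A matching upper bound identifies the constant. Two further pairs of bounds give the sharp constants in the three small-step phases. The main lower bound never solves the hard dynamics. It compares them with one explicit path.

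## 2 SETUP

Let $n\ge2$ and $f=n^{-1}\sum_if_i$, with each $f_i$ convex and $L$-smooth on a Euclidean space. Fix a minimizer $x^\star$, and put $f^\star=f(x^\star)$, $g_i=\nabla f_i(x^\star)$ and $\sigma_\star^2=n^{-1}\sum_i\|g_i\|^2$. With $N=nK$, the method and its all-inner average are

$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t),\qquad \bar x=\frac1N\sum_{t=0}^{N-1}x_t .$$

The order is *shuffled* if each epoch $(i_{kn},\dots,i_{kn+n-1})$ is a permutation. Random reshuffling draws these permutations independently and uniformly. With-replacement SGD draws each $i_t$ independently and uniformly.

Let $\mathfrak R$ be the supremum of $\mathbb Ef(\bar x)-f^\star$ under random reshuffling, over all dimensions and all instances with $\|x_0-x^\star\|\le D$ and $\sigma_\star\le\sigma$. Let $\mathfrak R^{\rm SGD}$ be the same supremum with replacement. Throughout,

$$\gamma=\eta L\le\tfrac16,\qquad \alpha=\eta nL,\qquad \theta=\alpha K,$$

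and $O(\cdot)$ hides only universal constants.

In upper bounds we translate $x^\star$ to zero and write

$$\psi_i(x)=f_i(x)-f_i(0)-\langle g_i,x\rangle\ge0,\qquad h_i=\nabla\psi_i .$$

Thus $n^{-1}\sum_i\psi_i=f-f^\star$. We use the standard inequality (Nesterov, 2018)

$$\psi_i(y)\ge\psi_i(x)+\langle h_i(x),y-x\rangle+\frac1{2L}\|h_i(y)-h_i(x)\|^2. \tag{3}$$

It implies

$$\|h_i(x)\|^2\le2L\psi_i(x),\qquad \langle h_i(x),x\rangle\ge\psi_i(x)+\frac{\|h_i(x)\|^2}{2L}. \tag{4}$$

Smoothness and (4) show that $\sqrt{\psi_i}$ is $\sqrt{L/2}$-Lipschitz. Each update map $x\mapsto x-\eta\nabla f_i(x)$ is nonexpansive.

## 3 THE SHARP MINIMAX CONSTANTS

**Theorem 1 (Factor of two).** *There is a universal $C$ such that, for all $K\ge1$, $D,\sigma\ge0$, $\gamma\le1/6$ and $\alpha\ge2$,*

$$\Big(1-\frac C{\sqrt{\log\alpha}}\Big)\Big[\frac{D^2}{2\eta N}+\eta\sigma^2\Big]\le\mathfrak R\le(1+C\sqrt\gamma)\Big[\frac{D^2}{2\eta N}+\eta\sigma^2\Big], \tag{5}$$

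*whereas*

$$\mathfrak R^{\rm SGD}\le(1+C\sqrt\gamma)\Big[\frac{D^2}{2\eta N}+\frac{\eta\sigma^2}2\Big]. \tag{6}$$

*The lower bound holds on one instance of dimension $2n+1$, simultaneously for every shuffled order. That instance satisfies $\|\nabla f_i(x)-\nabla f(x)\|=\sigma$ for all $i$ and $x$.*

Bound (6) is the classical SGD estimate, included for comparison. The lower bound is pathwise, so it covers single shuffling, cyclic orders, and permutations selected adaptively. For $D=0$ the same instance works at every horizon, including a single epoch.

**Theorem 2 (Floor).** *If $\gamma\le1/6$, $\alpha\le1$ and $\theta\ge1$, then*

$$\mathfrak R=\big(1+O(\alpha+n^{-1/2}+\theta^{-1/2})\big)\Big[\frac{D^2}{2\eta N}+\frac{\eta^2nL\sigma^2}{24}\Big].$$

**Theorem 3 (Transient).** *If $\gamma\le1/6$, $D=0$ and $\theta\le1/2$, then*

$$\mathfrak R=\big(1+O(\sqrt\theta+n^{-1})\big)\,\eta^2nL\sigma^2\Big[\frac1{24K}+\frac{\pi^2\theta^2}{2048}\Big].$$

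The last bracket is smallest at $K_\star=(128/(3\pi^2))^{1/3}\alpha^{-2/3}\approx1.63\,\alpha^{-2/3}$, where it equals $1/(16K_\star)$. This locates the dip found by Dewasurendra (2026). From a minimizer, the eventual floor also has the same leading constant, $1/24$, as the error after one epoch.

**Corollary 4 (Tuned steps).** *Fix $L,D,\sigma>0$, let $n\to\infty$, and take infima over $0<\eta\le1/(6L)$.*

*(a) If $K/n\to0$, then*

$$\inf_\eta\mathfrak R=(\sqrt2+o(1))\frac{\sigma D}{\sqrt{nK}},\qquad \inf_\eta\mathfrak R^{\rm SGD}\le(1+o(1))\frac{\sigma D}{\sqrt{nK}} .$$

*The lower bound holds for every rule that selects shuffled orders.*

*(b) If $K/n\to\infty$, then*

$$\inf_\eta\mathfrak R=(1+o(1))\Big(\frac{9L\sigma^2D^4}{128\,nK^2}\Big)^{1/3}.$$

Bound (6) is valid for any number of steps. In case (a), SGD therefore reaches the tuned worst-case error of reshuffling, up to $1+o(1)$, after $\lceil nK/2\rceil$ gradients.

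Sections 4 and 5 and Appendix A prove Theorem 1. Appendices B, C and D prove the other three statements.

## 4 UPPER BOUND: ONE SWAP AND ONE CROSS TERM

Put $P_t=\mathbb E\psi_{i_t}(x_t)$ and $P=N^{-1}\sum_tP_t$. Expand $\|x_{t+1}\|^2$, sum over $t$, and use (4). For either sampling scheme,

$$P\le\frac{D^2}{2\eta N}+\frac\eta2\big(\sigma+\sqrt{2LP}\big)^2-X,\qquad X=\frac1N\sum_t\mathbb E\langle g_{i_t},x_t\rangle. \tag{7}$$

With replacement, $X=0$ and $P_t=\mathbb Ef(x_t)-f^\star$. Solving (7) for $\sqrt P$ and applying Jensen's inequality gives (6).

For reshuffling we use the swap coupling, which goes back to Nagaraj et al. (2019) and underlies Liu (2026a). Symmetrizing the swap preserves the constant.

**Lemma 5 (Cross term).** *Under random reshuffling,*

$$-X\le\frac{\eta\sigma^2}2+2\eta\sigma\sqrt{2LP},$$

$$\Big(\frac1N\sum_t\mathbb Ef(x_t)-f^\star\Big)^{1/2}\le(1+2\gamma)\sqrt P+\sqrt{2\gamma\eta\sigma^2}.$$

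*Proof.* For $s<t$ in one epoch, let $x_t^{(s)}$ be the iterate obtained after exchanging $i_s$ and $i_t$. Nonexpansiveness gives

$$\|x_t-x_t^{(s)}\|\le\eta\|\nabla f_{i_s}(x_s)-\nabla f_{i_t}(x_s)\|.$$

Let $a^2=\mathbb E\|g_{i_s}-g_{i_t}\|^2=2n\sigma_\star^2/(n-1)\le4\sigma^2$. The pairs $(x_s,i_s)$ and $(x_s,i_t)$ have the same law. Hence (4) yields

$$\big(\mathbb E\|x_t-x_t^{(s)}\|^2\big)^{1/2}\le\eta\big(a+2\sqrt{2LP_s}\big). \tag{8}$$

Since $\sum_ig_i=0$,

$$n\,\mathbb E\langle g_{i_t},x_t\rangle=\sum_s\mathbb E\langle g_{i_t}-g_{i_s},x_t\rangle,$$

where $s$ ranges over the epoch of $t$. Terms with $s\ge t$ vanish by exchangeability. For $s<t$, the swap preserves the law of the order and reverses $g_{i_t}-g_{i_s}$. That term therefore equals

$$\tfrac12\mathbb E\langle g_{i_t}-g_{i_s},\,x_t-x_t^{(s)}\rangle\ \ge\ -\tfrac\eta2a\big(a+2\sqrt{2LP_s}\big). \tag{9}$$

There are $n(n-1)/2$ pairs in each epoch. Averaging gives $-X\le\frac{n-1}{4n}\eta a^2+\eta a\sqrt{2LP}$, which proves the first claim.

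Next, $\mathbb Ef(x_t)-f^\star=n^{-1}\sum_s\mathbb E\psi_{i_s}(x_t)$. A term with $s\ge t$ equals $P_t$, and a term with $s<t$ equals $\mathbb E\psi_{i_t}(x_t^{(s)})$. The Lipschitz bound on $\sqrt{\psi_i}$, Minkowski's inequality and (8) give the second claim. ∎

Let $Q=D^2/(2\eta N)+\eta\sigma^2$. Inserting the first claim in (7) gives

$$(1-\gamma)P\le Q+3\sqrt{2\gamma QP}.$$

Thus $P\le(1+O(\sqrt\gamma))Q$. The second claim and Jensen's inequality prove the upper bound in (5).

Equation (9) also tells us what a matching instance must do. A swap creates the displacement $\eta(g_{i_t}-g_{i_s})$, and the dynamics must turn it into almost its negative. One-dimensional update maps are nondecreasing for $\gamma\le1$, so the scalar gadgets behind earlier lower bounds cannot do this.

## 5 LOWER BOUND: REFLECTION ABOUT A MOVING PIVOT

The deterministic term comes from the Huber function, as in Drori & Teboulle (2014). Take identical scalar components equal to $Lw^2/2$ for $|w|\le G_0/L$ and to $G_0|w|-G_0^2/(2L)$ otherwise, where $G_0=D/(\eta N+1/L)$. From $w_0=D$, the iterates are $D-\eta G_0t$ and remain in the linear region. Their average has error at least

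$$G_0D-\frac{G_0^2}2\Big(\eta N+\frac1L\Big)=\frac{D^2}{2(\eta N+1/L)}=\frac{D^2}{2\eta N}\cdot\frac{\theta}{1+\theta}. \tag{10}$$

Every stochastic instance in this paper starts at a minimizer. Its direct sum with the Huber coordinate is admissible, and the two errors add.

We now construct the stochastic part, with step $1$, smoothness $\gamma$, and $\|g_i\|^2=1-1/n$. It suffices to obtain error $1-O((\log\alpha)^{-1/2})$. Indeed, for $\sigma>0$, replace $f_i$ by $(\rho^2/\eta)f_i(\cdot/\rho)$ with $\rho=\eta\sigma/\sqrt{1-1/n}$. This restores the parameters $(\eta,L,\sigma)$ and multiplies the error by $\rho^2/\eta\ge\eta\sigma^2$.

By enlarging $C$, we may assume that $\alpha$ exceeds any fixed universal constant. Set

$$\varepsilon=(\log\alpha)^{-1/2},\qquad \delta=\alpha^{-1/8},\qquad q=\lceil\delta n\rceil,\qquad r=\delta^2n .$$

Since $n\ge6\alpha$, we have $r\ge1$ and $q\le2\delta n<n$. Also $\delta=O(\varepsilon^2)$.

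**A reflecting wall.** Divide a semicircle into $q$ arcs of lengths

$$s_j=\frac{\beta}{r+j},\qquad 0\le j<q,$$

with $\beta$ chosen so that $\sum_js_j=\pi$. Because $\sum_j(r+j)^{-1}\ge\log(1/\delta)$, we have $\beta\le8\pi\varepsilon^2\le1$.

Let $e=(1,0)$ and $\vartheta_j=\sum_{a<j}s_a$. Put $p_j=(\cos\vartheta_j,\sin\vartheta_j)$ for $j\le q$, and $p_j=-e$ for $j>q$. The chords $d_j=p_j-p_{j+1}$ satisfy

$$\|d_j\|\le\beta/r,\qquad \sum_j\|d_j\|\le\pi,\qquad \sum_jd_j=2e,\qquad \langle d_j,e\rangle\ge0 .$$

Define a convex, positively homogeneous function on the plane by

$$\varphi(w)=\max\{0,\langle d_0,w\rangle,\dots,\langle d_{q-1},w\rangle\}.$$

It vanishes on the ray through $-e$, and $2\langle e,w\rangle\le q\varphi(w)$. The next lemma says that the journey from $e$ to $-e$ has small total cost.

**Lemma 6 (Cheap reflection).** *For $a<q$, we have $\langle d_a,p_a\rangle\ge0$ and $\varphi(p_a)\le\beta s_a$. In particular, $\sum_{a<q}\varphi(p_a)\le\pi\beta$.*

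*Proof.* We have $\langle d_j,p_a\rangle=\int_{\vartheta_j}^{\vartheta_{j+1}}\sin(\vartheta-\vartheta_a)\,d\vartheta$. This is nonpositive for $j<a$. For $j\ge a$ it is nonnegative and at most

$$s_j(\vartheta_{j+1}-\vartheta_a)\le s_j(j+1-a)s_a\le\beta s_a.\qquad∎$$

**The instance.** Give each component a planar block $u_i$, and add a scalar pivot $c$. We work in the $2n$-dimensional Euclidean space

$$\mathcal H=\Big\{x=(u_1,\dots,u_n,c):\ \sum_i\langle u_i,e\rangle=0\Big\},\qquad \|x\|^2=\sum_i\|u_i\|^2+rc^2 .$$

The weight $r\ll n$ makes the pivot inexpensive to move. Define

$$W(x)=\sum_i\varphi(u_i-ce),\qquad F(x)=(2-\varepsilon)c+4W(x).$$

The constraint defining $\mathcal H$ gives

$$-c=\frac1n\sum_i\langle u_i-ce,e\rangle\le\frac q{2n}W(x)\le\frac{W(x)}2. \tag{11}$$

Hence $F\ge0=F(0)$.

A functional $\sum_i\langle a_i,u_i\rangle+bc$ on $\mathcal H$ has squared norm at most $\sum_i\|a_i\|^2+b^2/r$. The function $F$ is a maximum of such functionals with

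$$\|a_i\|\le4/r,\qquad |b|\le6n/r. \tag{12}$$

It is therefore $G$-Lipschitz with $G^2=52n^2/r^3$. Our parameters give $G^2/\gamma=52\delta^2$.

Let $f$ be the Moreau envelope $f(x)=\min_y\{F(y)+\frac\gamma2\|x-y\|^2\}$. It is convex, $\gamma$-smooth and $G$-Lipschitz, and

$$f\ge0=f(0),\qquad F-26\delta^2\le f\le F. \tag{13}$$

Finally, let $-g_i\in\mathcal H$ have pivot zero and $l$-th block $(\mathbf 1_{\{l=i\}}-1/n)e$. Set

$$f_i(x)=f(x)+\langle g_i,x\rangle,\qquad x_0=0 .$$

Then $\sum_ig_i=0$ and $\|g_i\|^2=1-1/n$. Up to recentring, component $i$ kicks block $i$ by $e$.

**The mirror path.** Fix any shuffled order. In our comparison path, every kick travels along $p_0,p_1,\dots$ and ends at $-e$. The pivot stays level with the blocks not yet used in the epoch, except during the first $q$ steps. Appendix A defines this path and verifies the following properties. Write $c(x)$ for the pivot coordinate of $x$.

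**Lemma 7 (Mirror path).** *There are $z_t,\xi_t\in\mathcal H$ with $z_0=0$, $z_{t+1}=z_t-g_{i_t}-\xi_t$ and $\|\xi_t\|\le G$, such that*

$$\langle\xi_t,x\rangle-F(x)\le(\varepsilon+2\delta)\,c(x)\qquad\text{for all }x\in\mathcal H, \tag{14}$$

$$\frac1N\sum_{t<N}\big[\langle\xi_t,z_t\rangle-F(z_t)\big]\ge\frac\varepsilon2-O(\varepsilon^2). \tag{15}$$

The mirror path is an approximate trajectory for the pivot price $2$, and its average pivot height is about $1/2$. The true price is $2-\varepsilon$. Convexity now forces the true pivot to be nearly as high on average.

Both paths receive the same kicks, so

$$x_{t+1}-z_{t+1}=x_t-z_t-(\nabla f(x_t)-\xi_t).$$

Square this identity and sum. Since $x_0=z_0$,

$$\frac1N\sum_t\langle\nabla f(x_t)-\xi_t,\,x_t-z_t\rangle\le\frac1{2N}\sum_t\|\nabla f(x_t)-\xi_t\|^2\le2G^2=O(\delta^2).$$

By convexity and (13),

$$\langle\nabla f(x_t),x_t-z_t\rangle\ge F(x_t)-F(z_t)-26\delta^2.$$

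Combining these two displays with (15) and then (14) gives

$$\frac\varepsilon2-O(\varepsilon^2)\le\frac1N\sum_t\big[\langle\xi_t,x_t\rangle-F(x_t)\big]\le(\varepsilon+2\delta)\,c(\bar x).$$

Thus $c(\bar x)\ge\frac12-O(\varepsilon)$. The pivot term is linear, so it survives averaging:

$$\boxed{f(\bar x)-f^\star\ge(2-\varepsilon)\,c(\bar x)-26\delta^2\ge1-O(\varepsilon).}$$

No randomness was used. Rescale and add the coordinate (10), noting that $\theta\ge\alpha$. This completes the proof of Theorem 1. ∎

## 6 RELATION TO PRIOR RESHUFFLING THEORY

The closest results are the order-optimal laws of Dewasurendra (2026) and Liu (2026b). They concern the same output and function class, and Liu (2026b) also allows unequal smoothness constants. Theorem 1 is consistent with their statements, which hide universal factors. It shows that the comparison $\mathfrak R\lesssim\mathfrak R^{\rm SGD}$ cannot hold with any factor below two. Dominance with factor one is known for the squared distance when the components are strongly convex and share a minimizer (HaoChen & Sra, 2019).

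Earlier examples in which reshuffling loses use noiseless quadratics. De Sa (2020) separates the last iterates of the two methods on particular instances. X. Liu (2026) finds the step scale at which reshuffling's expected update operator can have the larger norm. His example also accumulates a rotation by $\pi$. Neither result separates the worst-case noise errors. Safran & Shamir (2021) show that reshuffling needs many epochs to improve on the order of the SGD rate for ill-conditioned problems.

For small steps, Mishchenko et al. (2020) prove the bound $D^2/(2\eta nK)+\eta^2nL\sigma_\star^2/4$ for the average of epoch endpoints. Lower bounds of this order rectify the noise with asymmetric curvature (Rajput et al., 2020; Cha et al., 2023). Appendices B and C use the same idea with cones, which lose nothing at leading order. The bridge decomposition and short-horizon remainder estimate used there are due to Dewasurendra (2026). For independent sampling, precise bounds are studied by Cortild et al. (2025) and Grimmer & Shen (2026).

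Comparison with an artificial path driven by the same permutation appears in the upper bounds of Mishchenko et al. (2020). Spiralling gradient curves of convex functions are also known (Daniilidis et al., 2010; Bolte & Pauwels, 2022). Our construction adds a moving pivot, which turns many such spirals into a reflection of the bridge, and uses the comparison path to prove a lower bound.

## 7 DISCUSSION

The factor of two is a statement about worst cases and the all-inner average. The hard instance has dimension $2n+1$, and our lower bound approaches its limit only at rate $(\log\alpha)^{-1/2}$. It rules out a general dominance theorem with constant one, but it does not predict a slowdown at practical values of $\alpha$.

Three ranges remain without sharp constants: $\alpha\asymp1$, $\alpha K\asymp1$, and steps with $\eta L$ bounded away from zero. In particular, we do not know the smallest $\alpha$ at which sampling with replacement has the better worst case.

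## REPRODUCIBILITY STATEMENT

The results are analytic and use no computation. The proofs rely only on standard facts about smooth convex functions, Euclidean projections and Moreau envelopes. Arguments adapted from earlier reshuffling papers are reproduced where needed.

## A THE MIRROR PATH

We prove Lemma 7. Write $t=kn+j$ with $0\le j<n$. At time $t$, the kick at time $s<t$ has *age* $t-1-s$. Call it *active* if its age is less than $q$. Since $q<n$, each block has at most two active kicks.

**Definition of the path.** Set

$$v_{t,i}=\sum_{s<t:\,i_s=i}p_{t-1-s},\qquad \kappa_{t,i}=\sum_{s<t:\,i_s=i}d_{t-1-s}.$$

Then $v_{t+1,i}=v_{t,i}+\mathbf 1_{\{i_t=i\}}e-\kappa_{t,i}$. Each age $0,\dots,t-1$ occurs exactly once, so

$$\lambda_t:=\sum_i\langle\kappa_{t,i},e\rangle=1-\langle p_t,e\rangle\in[0,2],\qquad \lambda_t=2\ \text{ for }t\ge q,$$

$$m_t:=\frac1n\sum_i\langle v_{t,i},e\rangle=\frac1n\sum_{a<t}\langle p_a,e\rangle\in\Big[-\frac tn,\ -\frac tn+4\delta\Big].$$

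Define the pivot level and the path by

$$\ell_t=\min\{0,\,-k+(1-j/q)_+\},\qquad c_t=\ell_t-m_t,\qquad z_t=\big((v_{t,i}-m_te)_i,\ c_t\big).$$

Then $z_t\in\mathcal H$ and $z_0=0$. Also $\ell_t\in[-k,-k+1]$, with $\ell_t=-k$ when $j\ge q$. It follows that

$$j/n-4\delta\le c_t\le2. \tag{16}$$

In one step, $\ell_t$ changes by at most $1/q$ and $m_t$ by at most $1/n$. Hence $b_t=-r(c_{t+1}-c_t)$ satisfies $|b_t|\le2r/q\le2\delta$.

Let $\xi_t\in\mathcal H$ represent the functional

$$\langle\xi_t,x\rangle=\sum_i\langle\kappa_{t,i},u_i\rangle+b_tc=\sum_i\langle\kappa_{t,i},u_i-ce\rangle+(\lambda_t+b_t)c. \tag{17}$$

Its blocks are $\kappa_{t,i}-\lambda_te/n$, and its pivot coordinate is $b_t/r$. Since $m_{t+1}-m_t=(1-\lambda_t)/n$, we obtain $z_{t+1}=z_t-g_{i_t}-\xi_t$. The coefficients $\kappa_{t,i}$ and $b_t$ obey (12), so $\|\xi_t\|\le G$.

**Proof of (14).** Each $\kappa_{t,i}$ is a sum of at most two nonzero chords. The last sum in (17) is therefore at most $2W(x)$. Since $\lambda_t+b_t\in[-2\delta,2+2\delta]$, inequality (11) gives

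$$(\lambda_t+b_t)c\le(2+2\delta)c+(2+4\delta)(-c)_+\le(2+2\delta)c+2W(x).$$

Thus $\langle\xi_t,x\rangle\le F(x)+(\varepsilon+2\delta)c$.

**Proof of (15).** The position of block $i$ relative to the pivot is $w_{t,i}=v_{t,i}-\ell_te$. By (17),

$$\langle\xi_t,z_t\rangle-F(z_t)=\Big[\sum_i\langle\kappa_{t,i},w_{t,i}\rangle-4W(z_t)\Big]+(\lambda_t-2+b_t+\varepsilon)c_t. \tag{18}$$

By (16), $|c_t|\le2$ and $N^{-1}\sum_tc_t\ge\frac12-5\delta$. Also $\lambda_t\ne2$ at no more than $q\le2\delta N$ times. The last term of (18) therefore has average at least $\varepsilon/2-O(\delta)$.

To bound the bracket, let $n_{t,i}\in\{k,k+1\}$ count the kicks received by block $i$ before time $t$. Then

$$w_{t,i}=-(n_{t,i}+\ell_t)e+\sum_a(p_a+e),\qquad 0\le n_{t,i}+\ell_t\le2, \tag{19}$$

where $a$ ranges over the ages of that block's active kicks.

Suppose first that $j\ge q$. All active kicks belong to the current epoch, so they lie in distinct blocks. A block with an active kick of age $a$ has $w_{t,i}=p_a$ and $\kappa_{t,i}=d_a$. Every other block has $w_{t,i}\in\{0,-e\}$ and $\kappa_{t,i}=0$. By Lemma 6, the bracket is at least $-4\pi\beta$.

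Now suppose that $j<q$. Equation (19) gives $\|w_{t,i}\|\le6$, so $\sum_i\langle\kappa_{t,i},w_{t,i}\rangle\ge-6\pi$. The function $\varphi$ is subadditive and vanishes on the first term of (19). Consequently

$$W(z_t)\le\sum_{a<q}\varphi(p_a+e)\le2q\beta/r\le4\beta/\delta.$$

These times make up a fraction at most $2\delta$ of the run. The average of the bracket is thus at least $-O(\beta+\delta)=-O(\varepsilon^2)$, which proves (15). ∎

## B THE RECTIFIED FLOOR

We prove Theorem 2. For random sequences, write $\langle a,b\rangle_N=N^{-1}\sum_{t<N}\mathbb E\langle a_t,b_t\rangle$, with norm $\|\cdot\|_N$. Put

$$Y_t=-\eta\sum_{s<t}g_{i_s},\qquad R_t=x_t-Y_t,\qquad w_t=h_{i_t}(x_t).$$

Then $R_{t+1}=R_t-\eta w_t$. The bridge $Y$ is centred, returns to zero after each epoch, and is independent between epochs.

For distinct times in one epoch, $\mathbb E\langle g_{i_s},g_{i_t}\rangle=-\sigma_\star^2/(n-1)$. Summing these covariances gives the identities in Lemma 2 of Dewasurendra (2026). With $j=t\bmod n$ and $\bar Y=N^{-1}\sum_tY_t$, they read

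$$\mathbb E\|Y_t\|^2=\eta^2\sigma_\star^2\frac{j(n-j)}{n-1},\qquad \|Y\|_N^2=\frac{\eta^2(n+1)\sigma_\star^2}6,\qquad \mathbb E\|\bar Y\|^2=\frac{\eta^2(n+1)\sigma_\star^2}{12K}. \tag{20}$$

Set $B^2=\eta^2(n+1)\sigma^2/6$ and $Q=D^2/(2\eta N)+LB^2/4$. This $Q$ agrees with the bracket in Theorem 2 up to a factor $1+O(1/n)$.

**Upper bound.** Telescoping $\|R_t\|^2$ gives $\langle w,R\rangle_N\le D^2/(2\eta N)+\frac\eta2\|w\|_N^2$. With $P$ as in Section 4, (4) yields

$$P\le\frac{D^2}{2\eta N}+\langle w,Y\rangle_N-\frac{1-\gamma}{2L}\|w\|_N^2. \tag{21}$$

Maximizing over $w$ shows that $P\le3Q$. Hence $\|w\|_N^2\le6LQ$.

The sharp constant requires the gain from averaging. Let $E=\mathbb Ef(\bar x)-f^\star$ and $b_t=h_{i_t}(\bar x)$. Every component is used $K$ times. Thus (3) and (4) give

$$E\le P-\langle b,x-\bar x\rangle_N-\frac1{2L}\|w-b\|_N^2,\qquad \|b\|_N^2\le2LE. \tag{22}$$

Let $(\Pi a)_t$ be the average of $a_s$ over the $K$ times with $i_s=i_t$. This is an orthogonal projection, and $\Pi b=b$.

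The values of $Y$ at the times when $i$ is used are independent and identically distributed. Their mean is $-\frac\eta2\sum_{l\ne i}g_l=\eta g_i/2$. Therefore

$$\|\Pi Y\|_N^2\le\frac{\eta^2\sigma^2}4+\frac{B^2}K=\zeta^2B^2,\qquad \zeta^2=\frac3{2(n+1)}+\frac1K .$$

Let $o_t$ be the first iterate in the epoch of $t$. The sequence $\Pi o$ is constant in time, while $\bar x$ is the time average of $\Pi x$. Hence

$$\|\Pi x-\bar x\|_N\le\|\Pi(x-o)\|_N\le\zeta B+\eta n\|w\|_N .$$

It follows that

$$|\langle b,x-\bar x\rangle_N|=|\langle b,\Pi x-\bar x\rangle_N|=O(\zeta+\alpha)\sqrt{EQ}.$$

Finally, put $w'=w-\Pi w$, so that $\|w-b\|_N\ge\|w'\|_N$. Maximizing separately over $\Pi w$ and $w'$ gives

$$\langle w,Y\rangle_N-\frac{1-\gamma}{2L}\|w\|_N^2-\frac{\|w'\|_N^2}{2L}\le\frac{L\zeta^2B^2}{2(1-\gamma)}+\frac{LB^2}{2(2-\gamma)} .$$

Together with (21) and (22), this proves

$$E\le(1+O(\gamma+\zeta^2))Q+O(\zeta+\alpha)\sqrt{EQ}.$$

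Therefore $E\le(1+O(\zeta+\alpha))Q$. Since $K\ge\theta$, this is the required upper bound.

**Lower bound.** On the plane of points $x=(s,y)$, take

$$\mathcal C=\{|y|\le\kappa s\},\qquad f(x)=\frac L2\operatorname{dist}(x,\mathcal C)^2+G_1s .$$

Let $f_1=f+ay$, $f_2=f-ay$, and $f_i=f$ otherwise, where $a^2=n\sigma^2/2$. The parameters are

$$\kappa^2=\theta^{-1/2},\quad v=\eta a,\quad p=\frac{n+1}{3n},\quad \ell=\frac L{(1+\kappa^2)(1+\alpha)},\quad G_1=\frac{\kappa\ell pv}2 .$$

Start at the minimizer $(-G_1/L,0)$. Since $f^\star\le0$, we have $f(x)-f^\star\ge G_1s$.

Write the gradient of the distance term as $(-\rho,\rho')$. It lies in the polar cone of $\mathcal C$, so $\rho\ge0$ and $|\rho'|\le\rho/\kappa$. The projection onto $\mathcal C$ has first coordinate $\max\{s,(s+\kappa|y|)/(1+\kappa^2),0\}$. Hence

$$\rho\ge\frac{\kappa L}{1+\kappa^2}(|y|-\kappa s). \tag{23}$$

Consider an epoch starting at $(s^\circ,y^\circ)$, and let $I=\eta\sum_t\rho_t$ over that epoch. The $y$-coordinate of the bridge is $v\chi_t$ with $\chi_t\in\{0,\pm1\}$. The signs $\chi_t$ are centred and independent of the epoch start. By (20), the average of $\mathbb E|\chi_t|$ over the epoch is $p$.

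Within the epoch, $s_t\le s^\circ+I$ and $|y_t-y^\circ-v\chi_t|\le I/\kappa$. Using (23) when $\chi_t\ne0$ and $\rho_t\ge0$ otherwise,

$$\rho_t\ge\frac{\kappa L}{1+\kappa^2}\big[\chi_ty^\circ+|\chi_t|(v-\kappa s^\circ)\big]-LI .$$

Sum, take expectations, and move the last term to the left. This gives

$$\mathbb EI\ge\eta n\kappa\ell p\,(v-\kappa\,\mathbb Es^\circ).$$

Put $m_k=\mathbb Es_{kn}$, $d=v/(2\kappa)$ and $\omega=\eta n\kappa^2\ell p\le\alpha$. The epoch changes $s$ by $I-\eta nG_1$, and $\eta nG_1=\omega d$. Thus

$$d-m_{k+1}\le(1-\omega)(d-m_k),\qquad d-m_0\le2d.$$

Also $s_t\ge s^\circ-\omega d$ throughout each epoch. We obtain

$$\mathbb Ef(\bar x)-f^\star\ge G_1d\Big(1-\frac2{\omega K}-\omega\Big).$$

Here $G_1d=\ell pv^2/4=\ell B^2/4$ and $\omega K\ge\sqrt\theta/12$. The error is therefore at least $(1-O(\alpha+\theta^{-1/2}))LB^2/4$. Adding (10) proves Theorem 2. ∎

## C THE TRANSIENT

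We prove Theorem 3, keeping the sequences $Y,R$ and the norm $\|\cdot\|_N$ of Appendix B. Assume $\sigma>0$ and set

$$U^2=\eta^2n\sigma^2,\qquad M^2=\frac1{12K}+\Big(\frac{\pi\theta}{32}\Big)^2 .$$

The claimed value is $\frac L2M^2U^2$.

**Expansion of the average.** Since $x_0=0$ and $\|h_i(x)\|\le L\|x\|$, we have $\|R\|_N\le\theta\|x\|_N$. For $\theta\le1/2$ this gives $\|R\|_N\le2\theta\|Y\|_N\le\theta U$.

With $\omega_t=(N-1-t)/N$,

$$\bar x=\bar Y-\eta\sum_t\omega_th_{i_t}(x_t).$$

Let $Z=-\eta\sum_t\omega_th_{i_t}(Y_t)$. Replacing the second term by $Z$ costs at most $\theta\|R\|_N\le\theta^2U$ in root mean square. The vector $Z$ is a sum of $K$ independent epoch contributions, each of root mean square at most $\alpha U$. Hence $\mathbb E\|Z-\mathbb EZ\|^2\le\theta^2U^2/K$.

For $V=\bar Y+\mathbb EZ$, we conclude that

$$\big(\mathbb E\|\bar x-V\|^2\big)^{1/2}=O(\theta MU),\qquad \mathbb E\|V\|^2=\mathbb E\|\bar Y\|^2+\|\mathbb EZ\|^2. \tag{24}$$

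Let $r_t=\sqrt{j(n-j)/(n(n-1))}$, where $j=t\bmod n$. The symmetry $r_t=r_{N-t}$ and the integral $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$ give

$$\sum_t\omega_tr_t=\Big(\frac12-\frac1N\Big)\sum_tr_t=(1+O(1/n))\frac{\pi N}{16}. \tag{25}$$

**Upper bound.** Adding the two instances of (3) for the points $y$ and $0$ gives $\|h_i(y)\|^2\le L\langle h_i(y),y\rangle$. Equivalently,

$$\|h_i(y)-Ly/2\|\le L\|y\|/2.$$

Since $\mathbb EY_t=0$, equation (20) implies $\|\mathbb Eh_{i_t}(Y_t)\|\le LUr_t/2$. By (25),

$$\|\mathbb EZ\|\le(1+O(1/n))\frac{\pi\theta U}{32}. \tag{26}$$

Now use (20), (24), and $f(\bar x)-f^\star\le\frac L2\|\bar x\|^2$.

**Lower bound.** Work with $x=(s,y)\in\mathbb R\times\mathbb R^n$. Let the $g_i$ be the vertices of a centred regular simplex in the $y$-coordinates, with $\|g_i\|=\sigma$. Then $\|Y_t\|=Ur_t\le U$ for every order.

Put $\varrho=MU/\sqrt\theta$. Let $\mathcal S$ be the closed $\varrho$-neighbourhood of the cone $\mathcal S_0=\{s\le-\|y\|\}$, and define

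$$f(x)=\frac L2\big(\|x\|^2-\operatorname{dist}(x,\mathcal S)^2\big),\qquad f_i(x)=f(x)+\langle g_i,x\rangle .$$

The gradient of $f$ is $L$ times the projection onto $\mathcal S$, so $f$ is convex and $L$-smooth. It equals $\frac L2\|x\|^2$ on the ball of radius $\varrho$. By convexity, zero is a minimizer and

$$f(x)\ge\frac L2\min\{\|x\|,\varrho\}^2. \tag{27}$$

The projection of $(0,y)$ onto $\mathcal S_0$ is $(-\|y\|/2,y/2)$. Its projection onto $\mathcal S$ lies within $\varrho$ of this point. By (25), the $s$-coordinate of $Z$ is therefore at least

$$\eta L\sum_t\omega_t\Big(\frac{Ur_t}2-\varrho\Big)\ge\frac{\pi\theta U}{32}-O(\sqrt\theta+1/n)\,MU .$$

Equations (20) and (24) now give $\mathbb E\|V\|^2\ge(1-O(\sqrt\theta+1/n))M^2U^2$.

It remains to remove the truncation in (27). The vector $\bar Y$ averages $K$ independent centred vectors of norm at most $U$, so $\mathbb E\|\bar Y\|^4\le3U^4/K^2$. With (26), this gives $\mathbb E\|V\|^4=O(M^4U^4)$. Since $(a-\varrho)_+\le a^2/\varrho$ for $a\ge0$,

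$$\big(\mathbb E(\|V\|-\varrho)_+^2\big)^{1/2}=O(M^2U^2/\varrho)=O(\sqrt\theta MU).$$

The triangle inequality and (24) yield

$$\mathbb E\min\{\|\bar x\|,\varrho\}^2\ge(1-O(\sqrt\theta+1/n))M^2U^2.$$

Inequality (27) completes the proof. ∎

## D OPTIMIZING THE STEP

We prove Corollary 4.

**(a)** The bracket in (5) is minimized at $\eta_\star=D/(\sigma\sqrt{2N})$, with value $T=\sqrt2\,\sigma D/\sqrt N$. At this step $\gamma\to0$ and $\alpha\asymp\sqrt{n/K}\to\infty$, so the upper bound follows.

For $\eta\ge\eta_\star/2$, the lower bound in (5) gives $(1-o(1))T$ uniformly. For $\eta<\eta_\star/2$, (10) gives at least

$$\frac{D^2}{\eta_\star N+2/L}=(1-o(1))T.$$

Both lower bounds hold for every shuffled order. For SGD, insert $\eta=D/(\sigma\sqrt N)$ in (6).

**(b)** The bracket in Theorem 2 is minimized at

$$\eta_\star=\Big(\frac{6D^2}{n^2KL\sigma^2}\Big)^{1/3},\qquad\text{with value}\qquad T=\Big(\frac{9L\sigma^2D^4}{128\,nK^2}\Big)^{1/3}.$$

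Its deterministic and stochastic parts there are $2T/3$ and $T/3$. At this step $\alpha\asymp(n/K)^{1/3}\to0$ and $\theta\to\infty$. Theorem 2 therefore gives the upper bound, and it gives the lower bound uniformly on $[2\eta_\star/3,\,2\eta_\star]$.

For $\eta<2\eta_\star/3$, (10) is at least $(1-o(1))T$. For $\eta>2\eta_\star$, apply Theorem 2 to the smaller class with smoothness $2\eta_\star L/\eta$. Its stochastic term alone is at least $(1-o(1))\,4T/3$. ∎
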